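# Gap-Shrinking Policy Evaluation for Off-Policy Reinforcement Learning without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for approximate dynamic programming require every regression step to be accurate. This is usually secured by Bellman completeness, a closure property of the function class. We show that, when data come as trajectories, it suffices for the class to represent the Q-value functions of policies. The idea is to correct an off-policy return by action gaps that have been *shrunk* toward zero, so that its mean is exactly the Q-value function of some policy. The resulting algorithm, Gap-Shrinking Policy Evaluation (GSPE), uses no importance weights. With linear features, it performs offline evaluation and control in polynomial time, which answers a question left open by Tkachuk, Weisz and Szepesvári (2024). We then prove polynomial sample complexity for arbitrary function classes, both offline under concentrability and online under coverability. None of the bounds depends on the number of states.

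## 1 INTRODUCTION

Off-policy algorithms such as Retrace (Munos et al., 2016) and its gap-increasing variant GRAPE (Kozuno et al., 2019) learn about one policy from trajectories of another. Kozuno et al. bound the final error of GRAPE by the errors of its individual updates. With function approximation, such a bound is useful only if every update target can be represented. Targets are built from earlier estimates, so one usually assumes that the function class is closed under the update. This assumption, Bellman completeness, can be destroyed by adding a single feature.

A more natural assumption is *all-policy realizability*: the class represents the Q-value function of every policy. It survives enlargement of the class, and it suffices for approximate policy iteration when each new policy can be simulated (Lattimore et al., 2020).

Off-policy learning under this assumption is much harder. From independent transitions it is statistically intractable, even with excellent coverage (Foster et al., 2022). From trajectories, Tkachuk et al. (2024, 2025) obtained polynomial sample complexity for linear classes, but left computational efficiency open. To our knowledge, no polynomial sample bound was known for general classes.

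We resolve both problems, and the online counterpart of the second. Let $H$ be the horizon, $\varepsilon$ the accuracy and $C$ a coverage coefficient.

1. **Linear classes (Theorem 3).** Offline evaluation and control need $H$ ridge regressions and $\widetilde O(Cd^2H^4/\varepsilon^2)$ trajectories. Evaluation requires coverage of the target policy only, and no knowledge of the behavior policy.
2. **Arbitrary classes, offline (Theorem 5).** For a class of size $N$, $O(C^2H^7\log(N/\delta)/\varepsilon^2)$ trajectories suffice for evaluation and control.
3. **Arbitrary classes, online (Theorem 6).** Under coverability, polynomially many episodes suffice, without resets to earlier states.

All three results use the same observation. A correction that stays within the true action gap can be produced by a change of policy, so realizability applies to it. Gap-increasing operators amplify estimated gaps. We shrink them, and thereby keep every regression well specified.

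## 2 PRELIMINARIES

We consider a Markov Decision Process (MDP) with horizon $H$, disjoint finite state sets $\mathcal X_1,\dots,\mathcal X_H$ of arbitrary size, and a finite action set $\mathcal A$. The initial state $x_1$ is fixed; a random start can be modeled by an extra stage. Rewards $r_h$ may be random. They are nonnegative and sum to at most $1$ along every possible path.

A *policy* is always Markov and may be stochastic. Its value functions are $Q^\pi_h$ and $V^\pi_h$, its value is $J(\pi):=V_1^\pi(x_1)$, and $\nu_h^\pi$ is the law of $(x_h,a_h)$ under it. An optimal policy is denoted by $\pi^*$. We write $f(x,\pi):=\sum_a\pi(a|x)f(x,a)$. All functions vanish at stage $H+1$, and $\varepsilon,\delta\in(0,1)$.

### 2.1 FUNCTION APPROXIMATION

We use one of two assumptions. Both allow an approximation error $\zeta\ge0$, for which the learner knows a bound.

**Assumption 1 (linear class).** Features $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$ and a number $B>0$ are given. For every $\pi$ and $h$, there is $\theta$ with $\|\theta\|_2\le B$ and $\|Q_h^\pi-\phi^\top\theta\|_\infty\le\zeta$.

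For a function $u$ on $\mathcal X_h\times\mathcal A$, define
$$\|u\|_*:=\max_\pi\big(\mathbb E^\pi[u(x_h,a_h)^2]\big)^{1/2}\le\|u\|_\infty .$$

**Assumption 2 (arbitrary class).** Sets $\mathcal F_h$ of at most $N$ functions $\mathcal X_h\times\mathcal A\to[0,1]$ are given, where $N\ge2$. For every $\pi$ and $h$, some $f\in\mathcal F_h$ satisfies $\|f-Q_h^\pi\|_*\le\zeta$.

An infinite class enters Assumption 2 through a finite cover.

### 2.2 DATA AND COVERAGE

Offline data are $n$ independent trajectories of an unknown behavior policy $\mu$. The single-policy concentrability, concentrability and coverability coefficients are
$$C_\pi:=\max_{h,x,a}\frac{\nu_h^\pi(x,a)}{\nu_h^\mu(x,a)},\qquad C:=\max_\pi C_\pi,\qquad C_{\rm cov}:=\max_h\sum_{x,a}\max_\pi\nu_h^\pi(x,a),$$
with $0/0:=0$. Coverability (Xie et al., 2023) depends on the MDP alone, and $1\le C_{\rm cov}\le C$.

## 3 RETRACE'S AMPLIFICATION OF REGRESSION ERRORS

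Retrace can be unstable with linear features (Touati et al., 2018). The following example shows that our assumptions do not prevent this.

Take one state per stage, actions $\{0,1\}$ and zero rewards. The target policy always plays $1$, and $\mu$ plays $1$ with probability $p=1/25$. Let $\phi(x,1)=1$ and $\phi(x,0)=1/5$. Every Q-value function is zero, so Assumption 1 holds exactly, and $C=25$.

Suppose that the estimates at later stages are $\phi\,\theta_t$. The Retrace($\lambda$) target at stage $h$ then has mean $(1-\lambda p)\sum_{k\ge1}(\lambda p)^{k-1}\theta_{h+k}$ for both actions. Least squares multiplies this by $\mathbb E\phi/\mathbb E\phi^2=0.232/0.0784>2.9$.

Hence one error $\theta_H>0$, followed by exact regressions, gives $\theta_1\ge2^{H-1}\theta_H$ for every $\lambda\in[0,1]$. The first error makes the next target unrepresentable, and each projection enlarges it.

## 4 GAP-SHRINKING POLICY EVALUATION (GSPE)

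A *correction* is a sequence of functions $D_h:\mathcal X_h\times\mathcal A\to\mathbb R$. Along a trajectory of $\mu$, define the corrected return and its mean:
$$Y_h^D:=r_h+\sum_{t>h}\big(r_t+D_t(x_t,a_t)\big),\qquad Q_h^D(x,a):=\mathbb E^\mu[Y_h^D\mid x_h=x,a_h=a].\tag{1}$$
Here $Q_h^D(x,a)$ is defined for every pair, by starting the process there. We also set $r_0:=0$ and $J^D:=\mathbb E^\mu Y_0^D$.

The choice $D=V^\pi-Q^\pi$ gives $Q^D=Q^\pi$. Substituting an estimate of this correction gives the $Q^\pi(\lambda)$ return of Harutyunyan et al. (2016) with $\lambda=1$. GSPE first shrinks each estimated gap by its uncertainty.

> **Algorithm 1: GSPE**
>
> Split the data into batches $0,\dots,H$, each with $m=\lfloor n/(H+1)\rfloor$ trajectories. For $h=H,\dots,1$:
>
> 1. Regress $Y_h^D$ on $(x_h,a_h)$ in batch $h$. Obtain an estimate $\widehat Q_h$ and confidence widths $w_h(x,a,b)\ge0$.
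> 2. With $z=\widehat Q_h(x,b)-\widehat Q_h(x,a)$, set
> $$s_h(x,a,b):=\operatorname{sign}(z)\,\big(|z|-w_h(x,a,b)\big)_+ .$$
> 3. To evaluate $\pi$, set $D_h(x,a):=\sum_b\pi(b|x)s_h(x,a,b)$. For control, set $D_h(x,a):=\max_bs_h(x,a,b)$.
>
> For evaluation, return the average $\widehat J$ of $Y_0^D$ over batch $0$. For control, return a greedy policy $\widehat\pi$ of $\widehat Q$.

If $\mu$ can be sampled at deployment, control has a second output $\pi^+$. This policy draws $a\sim\mu(\cdot|x)$. It plays $a$ if $D_h(x,a)=0$, and a maximizer of $s_h(x,a,\cdot)$ otherwise.

### 4.1 THEORETICAL ANALYSIS OF GSPE

Proofs are given in the appendices. Call $D_h$ *admissible* if, for all $x$ and $a$,
$$\min_bQ_h^D(x,b)\le Q_h^D(x,a)+D_h(x,a)\le\max_bQ_h^D(x,b).$$
Note that $Q_h^D$ depends only on $D_{h+1},\dots,D_H$. The next lemma takes the place of Bellman completeness.

**Lemma 1.** *If $D_t$ is admissible for every $t>h$, then $Q_h^D=Q_h^\sigma$ for some policy $\sigma$. Moreover, given $(x_h,a_h)$, the noise $Y_h^D-Q_h^D(x_h,a_h)$ is sub-Gaussian with variance proxy $H/4$. If every $D_t$ is admissible, $Y_0^D-J^D$ is sub-Gaussian with variance proxy $(H+1)/4$.*

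The policy $\sigma$ depends on unknown quantities. It is never computed or executed, since realizability needs only its existence.

#### 4.1.1 Error Propagation Analysis

Call stage $h$ *valid* if, for all $x,a,b$,
$$\big|(\widehat Q_h-Q_h^D)(x,b)-(\widehat Q_h-Q_h^D)(x,a)\big|\le w_h(x,a,b).$$
The uncertainty along a policy $\pi$ is
$$U(\pi):=\sum_{h=1}^H\mathbb E^\pi\sum_{a,b}\mu(a|x_h)\,\pi(b|x_h)\min\{1,w_h(x_h,a,b)\}.$$

**Theorem 2.** *For any regression method, validity of stage $h$ implies that $D_h$ is admissible. If all stages are valid, then in evaluation*
$$|J(\pi)-J^D|\le2U(\pi).$$
*In control, $J(\pi^+)\ge J(\mu)$, and every policy $\pi$ satisfies*
$$J(\pi)-J(\pi^+)\le2U(\pi),\qquad J(\pi)-J(\widehat\pi)\le2U(\pi)+U(\widehat\pi).$$

Errors therefore add over stages. A regression error changes which policy is evaluated at earlier stages, but it does not make their targets harder to represent. In the example of Section 3, valid widths shrink every spurious gap to zero.

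#### 4.1.2 Linear Function Approximation

Let $\phi_i$ and $Y_i$ be the features and targets in batch $h$. Use
$$\Lambda_h:=B^{-2}I+\sum_i\phi_i\phi_i^\top,\qquad\widehat Q_h:=\phi^\top\Lambda_h^{-1}\sum_i\phi_iY_i,$$
$$w_h(x,a,b):=\beta\,\|\phi(x,b)-\phi(x,a)\|_{\Lambda_h^{-1}}+2\zeta ,$$
where $\iota:=\log((2H+2)/\delta)$ and $\beta:=2\sqrt{H(d+\iota)}+1+\zeta\sqrt m$.

**Theorem 3.** *Suppose that Assumption 1 holds and $n\ge H+1$. Put $\tilde d:=4d\log(1+mB^2)+2\iota$ and*
$$\mathcal E(c):=2H\Big(\beta\sqrt{c\,\tilde d/m}+\zeta\Big)=\widetilde O\Big(\sqrt c\,\Big[\frac{dH^2}{\sqrt n}+\zeta H\sqrt d\Big]\Big),\qquad c\ge1.$$
*GSPE uses $O(nH|\mathcal A|d^2+Hd^3)$ arithmetic operations. With probability at least $1-\delta$, all stages are valid and the following bounds hold.*

- *In evaluation, $|\widehat J-J(\pi)|\le2\mathcal E(C_\pi)+\sqrt{H\iota/m}$.*
- *In control, $J(\pi^*)-J(\widehat\pi)\le3\mathcal E(C)$. Also, $J(\pi)-J(\pi^+)\le2\mathcal E(C_\pi)$ for all $\pi$ simultaneously.*

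**Remark 1.** Validity holds for any starting pairs fixed in advance, provided that each is followed by a roll-out of $\mu$. With a simulator, take a Kiefer–Wolfowitz design for each stage. This is a distribution $\rho$ on at most $d(d+1)/2$ pairs whose second-moment matrix $\Sigma$ satisfies $\|\phi\|^2_{\Sigma^{-1}}\le d$ for all pairs, working in the span of the features (see Lattimore et al., 2020).

For $m\ge d(d+1)$, start $\lceil m\rho(x,a)/2\rceil$ roll-outs from each pair, at most $m$ in total. Then $\Lambda_h\succeq m\Sigma/2$, so $U(\pi)\le2H(\beta\sqrt{2d/m}+\zeta)$ for every $\pi$. Thus, when $\zeta=0$, one non-adaptive batch of $\widetilde O(d^2H^4/\varepsilon^2)$ roll-outs of *any fixed policy* yields an $\varepsilon$-optimal policy.

## 5 ARBITRARY FUNCTION CLASSES

A general class need not have useful pointwise confidence widths. We therefore shrink relative to a candidate value function, and test the candidate. The tests use the class
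$$\mathcal G_h^K:=\Big\{f_0+K\sum_{i=1}^{H-1}(f_i-f_i'):\ f_i,f_i'\in\mathcal F_h\Big\},\qquad K\ge1 .$$
It contains $\mathcal F_h$, has at most $N^{2H-1}$ elements, and is bounded by $KH$.

**Lemma 4.** *Suppose that Assumption 2 holds. Let $\pi^\circ$ be any policy, let $D^\circ:=V^{\pi^\circ}-Q^{\pi^\circ}$, and let $p_t:\mathcal X_t\times\mathcal A\to[0,1]$ be arbitrary. Then $Q_h^{KpD^\circ}$ is within $2KH\zeta$ of $\mathcal G_h^K$ in $\|\cdot\|_*$.*

Let $\mathcal F:=\mathcal F_1\times\dots\times\mathcal F_H$. For a candidate $g\in\mathcal F$, let $\pi_g$ be the target policy $\pi$ in evaluation, and a fixed greedy policy of $g$ in control. Define
$$(\Delta_gf)_h(x,a):=f_h(x,\pi_g)-f_h(x,a),\qquad D^g:=\Delta_gg .$$

### 5.1 OFFLINE LEARNING

For two sequences $g$ and $f$, define the pointwise median
$$D^{g,f}:=\operatorname{med}(0,\ \Delta_gg,\ \Delta_gf).$$
It is the smaller of the two gaps in magnitude when their signs agree, and zero otherwise. Let $L_h^{g,f}(u)$ be the average of $(u(x_h,a_h)-Y_h^{D^{g,f}})^2$ over all $n$ trajectories. Put
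$$\eta:=H\Big(\sqrt{22\log(4HN^{4H}/\delta)/n}+5\zeta\Big).$$

> **Algorithm 2: Offline GSPE for an arbitrary class**
>
> 1. For each $g\in\mathcal F$, let $\mathcal V(g)$ be the set of $f\in\mathcal F$ such that, for all $h$,
> $$L_h^{g,f}(f_h)\le\min_{u\in\mathcal G_h^1}L_h^{g,f}(u)+4\eta^2 .$$
> 2. Let $R(g)$ be the largest empirical mean of $(f_h-g_h)^2$ over $h$ and $f\in\mathcal V(g)$. Set $R(g):=\infty$ if $\mathcal V(g)$ is empty.
> 3. Choose $\widehat g$ minimizing $R$. Return $\widehat J:=\widehat g_1(x_1,\pi)$ in evaluation and $\widehat\pi:=\pi_{\widehat g}$ in control.

**Theorem 5.** *Under Assumption 2, with probability at least $1-\delta$, the error $|\widehat J-J(\pi)|$ in evaluation, or $J(\pi^*)-J(\widehat\pi)$ in control, is at most*
$$108\,CH^2\eta=O\Big(CH^{7/2}\sqrt{\log(N/\delta)/n}+CH^3\zeta\Big).$$

**Remark 2.** Both main hypotheses are needed. With independent transitions in place of trajectories, the sample size must grow with the number of states (Foster et al., 2022). With trajectories but realizability of the target policy alone, evaluation can need exponentially many samples (Jia et al., 2024).

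### 5.2 ONLINE LEARNING

The learner now receives no data and can only run episodes from $x_1$. Let $\mu$ be any fixed policy, used for roll-outs. Set
$$\tau:=\frac{\varepsilon^2}{250^2H^3C_{\rm cov}},\qquad K:=\frac{12H^2C_{\rm cov}}\tau,\qquad\xi:=\frac\tau{(KH)^2},$$
$$M:=\big\lceil8(1+\xi^{-1}H\log N)+32\log(2/\delta)\big\rceil,\qquad m:=\big\lceil8\xi^{-2}\log(36MHN^{5H}/\delta)\big\rceil .$$
Any known upper bound can be used in place of $C_{\rm cov}$.

There are $2H$ *probes* $j=(h,i)$, with $i\in\{1,2\}$. Probe $j$ of $g$ follows $\pi_g$ before stage $h$ and $\mu$ after it. At stage $h$ it follows $\pi_g$ if $i=1$ and $\mu$ if $i=2$.

On a data set for probe $(h,i)$, say that $u$ *fits* a correction $D$ if the empirical mean of
$$\psi(x_h,a_h)\big(u(x_h,a_h)-Y_h^D\big)$$
lies in $[-2\tau,2\tau]$ for every $\psi\in\mathcal G_h^K\cup\{1\}$.

> **Algorithm 3: Online elimination**
>
> Start with $S=\mathcal F$. Repeat for $M$ rounds, or until $S$ is empty:
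>
> 1. Draw $g$ uniformly from $S$. Let $\overline D$ be the average of $D^f$ over $f\in S$. Set $p:=\min\{1,D^g/(K\overline D)\}$, with $0/0:=0$.
> 2. For each probe, collect an *individual* data set of $m$ episodes using $g$. Also collect a *pooled* data set of $m$ episodes, each using a fresh uniform member of $S$. Let $\widehat J_g$ be the mean return on the individual data of probe $(H,1)$.
> 3. Remove every $f\in S$ for which one of the following holds:
>    - (a) $\max_af_1(x_1,a)\le\widehat J_g+\varepsilon/2$;
>    - (b) for some probe, $f_h$ does not fit $D^f$ on the pooled data;
>    - (c) for some probe, no $u\in\mathcal G_h^K$ fits $KpD^f$ on both data sets.
>
> Return the policy $\pi_g$ with the largest recorded $\widehat J_g$.

Rule (c) divides the correction of $g$ into pieces, each dominated by a multiple of another candidate's gaps. If $g$ overstates its value, then many other candidates are refuted along with it.

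**Theorem 6.** *Suppose that Assumption 2 holds with $\zeta\le\xi/5$. With probability at least $1-\delta$, Algorithm 3 returns an $\varepsilon$-optimal policy. It uses at most*
$$4HmM=\operatorname{poly}\big(H,\ C_{\rm cov},\ \log N,\ 1/\varepsilon,\ \log(1/\delta)\big)$$
*episodes.*

**Remark 3.** For polynomial bounds, it is enough that $\mathcal F_h$ contain $Q_h^\pi$ for all *deterministic* $\pi$. Drawing an action at every state in advance expresses any $Q_h^\sigma$ as a mixture of such functions. The average of $k$ independent draws has pointwise variance at most $1/k$, so its expected squared $\|\cdot\|_*$-error is at most $C_{\rm cov}/k$. The class of these averages satisfies Assumption 2 with size $N^k$ and $\zeta=\sqrt{C_{\rm cov}/k}$.

## 6 RELATED RESEARCH

The closest work concerns linear all-policy realizability. Weisz et al. (2023) discovered that functions dominated by the range of action values have linear backups. They obtained a sample-efficient online algorithm by skipping states of small range. Lemma 4 is a nonlinear form of their observation, and rule (c) plays the role of their linear consistency check. Mhammedi (2024) gave an online algorithm that relies on a classification oracle.

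Tkachuk et al. (2024, 2025) brought skipping to offline trajectory data under all-policy concentrability. They search over guesses of the states to skip and retain guesses with narrow confidence sets. Step 2 of Algorithm 2 adapts that test. Theorem 3 avoids the search altogether, and Theorem 5 removes linearity.

For general classes, standard guarantees assume completeness, both offline (Antos et al., 2008; Chen and Jiang, 2019) and under coverability (Xie et al., 2023). The loss comparison in Algorithm 2 comes from this line of work. Realizability of $Q^*$ alone is known to suffice with stronger coverage (Xie and Jiang, 2021) or with resets (Mhammedi et al., 2024). Elimination by average Bellman error is due to Jiang et al. (2017).

The return (1) is related to the performance difference identity (Kakade and Langford, 2002) and to estimators for dynamic treatment regimes (Murphy, 2003). In the latter area, Moodie and Richardson (2010) and Chakraborty et al. (2010) threshold estimated treatment effects to reduce bias at non-regular laws. We use thresholding for a different purpose, namely to preserve realizability. Falling back on the behavior policy, as $\pi^+$ does, appears in Laroche et al. (2019).

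## 7 CONCLUSION

With trajectory data, all-policy realizability can replace Bellman completeness. This holds for arbitrary function classes, offline and online. For linear classes, shrinking action gaps also gives a polynomial-time offline algorithm.

The results concern finite horizons, and the offline results require a Markov behavior policy. Algorithms 2 and 3 enumerate the function class, and their exponents have not been optimized. We do not settle whether online learning under Assumption 1 is possible in polynomial time.

## A Notations in Proofs

The map $D\mapsto Q^D$ is affine. Since $\mu$ is Markov,
$$Q_h^D(x,a)=\mathbb E\big[r_h+(Q_{h+1}^D+D_{h+1})(x_{h+1},\mu)\mid x,a\big],\qquad J^D=(Q_1^D+D_1)(x_1,\mu).\tag{2}$$
For any correction $D$ and policy $\pi$, put
$$e_t^\pi(x):=Q_t^D(x,\pi)-(Q_t^D+D_t)(x,\mu).$$
Subtracting (2) from the Bellman equation of $\pi$ and iterating gives
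$$(Q_h^\pi-Q_h^D)(x,a)=\sum_{t>h}\mathbb E^\pi[e_t^\pi(x_t)\mid x,a],\qquad J(\pi)-J^D=\sum_{t=1}^H\mathbb E^\pi e_t^\pi(x_t).\tag{3}$$

Following one policy up to a given stage and another afterwards is again a policy. By Jensen's inequality, neither $u\mapsto u(\cdot,\pi)$ nor $u\mapsto\mathbb E^\pi[u(x_t,a_t)\mid x_h,a_h]$, for $t>h$, increases $\|\cdot\|_*$. Write $\|u\|_\mu$ for the $L_2(\nu_h^\mu)$ norm. Then
$$\|u\|_\mu\le\|u\|_*\le\sqrt C\,\|u\|_\mu,\qquad\|\Delta_gu\|_*\le2\|u\|_*,\qquad\|Q_h^D-Q_h^{D'}\|_*\le\sum_{t>h}\|D_t-D_t'\|_* .\tag{4}$$

## B Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $W_t:=Q_t^D+D_t$. For $t>h$, admissibility places $W_t(x,\mu)$ in the convex hull of $\{Q_t^D(x,b)\}_b$. Choose $\sigma(\cdot|x)$ such that $Q_t^D(x,\sigma)=W_t(x,\mu)$. Then (2) is the Bellman equation of $\sigma$, so $Q_t^D=Q_t^\sigma$ for $t\ge h$.

Telescoping gives
$$Y_h^D-Q_h^D(x_h,a_h)=\sum_{t=h}^H\big[r_t+W_{t+1}(x_{t+1},a_{t+1})-Q_t^D(x_t,a_t)\big].$$
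By (2), the summands are martingale differences. Since $0\le W_{t+1}\le V_{t+1}^{\pi^*}$, we have $r_t+W_{t+1}\in[0,1]$. Hoeffding's lemma gives variance proxy $1/4$ for each summand. For $Y_0^D-J^D$ there is one more summand, $W_1(x_1,a_1)-J^D$. ∎

*Proof of Theorem 2.* Fix a valid stage and a state, and omit them from the notation. Let $\Gamma(a,b):=Q^D(b)-Q^D(a)$. The number $s(a,b)$ is the point nearest to zero in an interval of length $2w(a,b)$ that contains $\Gamma(a,b)$. Therefore
$$s\text{ lies between }0\text{ and }\Gamma,\qquad|\Gamma-s|\le\min\{|\Gamma|,2w\}.\tag{5}$$
Thus $Q^D(a)+s(a,b)$ lies between $Q^D(a)$ and $Q^D(b)$. Averaging or maximizing over $b$ proves admissibility.

Now suppose that all stages are valid. Lemma 1 gives $Q^D\in[0,1]$, so $|\Gamma-s|\le2\min\{1,w\}$. For every policy $\pi$,
$$e^\pi=\sum_{a,b}\mu(a)\pi(b)\big(\Gamma(a,b)-D(a)\big).$$

In evaluation, this equals $\sum_{a,b}\mu(a)\pi(b)(\Gamma-s)(a,b)$, and (3) gives the claim.

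In control, $D(a)\ge s(a,b)$ for every $b$. Hence $J(\pi)-J^D\le2U(\pi)$ for every $\pi$. It remains to compare the outputs with $J^D$.

- We have $D(a)\ge s(a,a)=0$, so $J^D\ge J(\mu)$.
- If $\pi^+$ replaces $a$ by $b$, then $\Gamma(a,b)\ge s(a,b)=D(a)$ by (5). If it keeps $a$, both sides vanish. Hence $e^{\pi^+}\ge0$ and $J(\pi^+)\ge J^D$.
- Let $b$ be greedy for $\widehat Q$. Then $D(a)\le\widehat Q(b)-\widehat Q(a)\le\Gamma(a,b)+w(a,b)$. Admissibility also gives $D(a)-\Gamma(a,b)\le1$. Hence $J(\widehat\pi)\ge J^D-U(\widehat\pi)$. ∎

## C Proof of Theorem 3

**Validity.** Fix $h$. Condition on batches $h+1,\dots,H$, suppose that those stages are valid, and condition also on the pairs $(x_h,a_h)$ in batch $h$.

By Theorem 2, Lemma 1 and Assumption 1, there is $\theta$ with $\|\theta\|_2\le B$ and $\|Q_h^D-\phi^\top\theta\|_\infty\le\zeta$. Thus $Y_i=\phi_i^\top\theta+b_i+\epsilon_i$, where $|b_i|\le\zeta$ and the $\epsilon_i$ are independent, centered and sub-Gaussian with proxy $H/4$. The ridge estimate satisfies
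$$\|\widehat\theta-\theta\|_{\Lambda_h}\le\Big\|\sum_i\phi_i\epsilon_i\Big\|_{\Lambda_h^{-1}}+\Big\|\sum_i\phi_ib_i\Big\|_{\Lambda_h^{-1}}+B^{-2}\|\theta\|_{\Lambda_h^{-1}} .$$

The matrix with columns $\Lambda_h^{-1/2}\phi_i$ has operator norm at most $1$. So the second term is at most $\zeta\sqrt m$. The third is at most $1$, since $\Lambda_h\succeq B^{-2}I$.

For each unit vector $v$, the variable $v^\top\Lambda_h^{-1/2}\sum_i\phi_i\epsilon_i$ is sub-Gaussian with proxy $H/4$. Take a $1/2$-net of the sphere with at most $5^d$ points. With probability at least $1-e^{-\iota}$, the first term is at most
$$\sqrt{2H(d\log5+\iota)}\le2\sqrt{H(d+\iota)}.$$
Then $\|\widehat\theta-\theta\|_{\Lambda_h}\le\beta$, and stage $h$ is valid by Cauchy–Schwarz. Summing over the largest invalid stage shows that all stages are valid except with probability $He^{-\iota}$.

**Widths.** Let $\Lambda_{h,i}$ be built from the first $i$ samples of batch $h$, and put $Z_i:=\min\{1,\|\phi_i\|^2_{\Lambda_{h,i-1}^{-1}}\}$. The inequality $\min\{1,y\}\le2\log(1+y)$ and the matrix determinant lemma give
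$$\sum_iZ_i\le2d\log(1+mB^2).$$
Let $\overline Z_i$ be the conditional mean of $Z_i$ given the earlier samples. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{l\le i}(\overline Z_l/2-Z_l)\big)$ is a supermartingale. Except with probability $e^{-\iota}$, therefore, $\sum_i\overline Z_i\le2\sum_iZ_i+2\iota\le\tilde d$.

Let $q_h:=\min\{1,\|\phi\|_{\Lambda_h^{-1}}\}$. Because $\Lambda_h\succeq\Lambda_{h,i-1}$, we obtain $\|q_h\|_\mu^2\le\tilde d/m$. Because $\beta\ge1$,
$$\min\{1,w_h(x,a,b)\}\le\beta q_h(x,a)+\beta q_h(x,b)+2\zeta .$$

Summing $\nu_h^\pi\le C_\pi\nu_h^\mu$ over actions gives the same inequality for state marginals. So both $\nu_h^\pi(x)\pi(a|x)$ and $\nu_h^\pi(x)\mu(a|x)$ are at most $C_\pi\nu_h^\mu(x,a)$. Jensen's inequality now yields $U(\pi)\le\mathcal E(C_\pi)$ for all $\pi$.

**Conclusion.** Batch $0$ is independent of $D$. When all stages are valid, Lemma 1 gives $|\widehat J-J^D|\le\sqrt{H\iota/m}$ except with probability $2e^{-\iota}$. The total failure probability is at most $(2H+2)e^{-\iota}=\delta$, and Theorem 2 gives the stated bounds.

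The algorithm inverts $H$ matrices and evaluates at most $nH$ corrections, each at cost $O(|\mathcal A|d^2)$. ∎

## D Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4.* For $t>h$, define a policy $\sigma_t$ as follows. It follows $\mu$ before stage $t$ and $\pi^\circ$ after it. At stage $t$, it draws $a\sim\mu(\cdot|x)$ and, with probability $p_t(x,a)$, replaces $a$ by a draw from $\pi^\circ$. Let $\sigma_t'$ be the same policy without the replacement. Then
$$Q_h^{\sigma_t}-Q_h^{\sigma_t'}=\mathbb E^\mu[(p_tD_t^\circ)(x_t,a_t)\mid x_h,a_h].$$
Consequently,
$$Q_h^{KpD^\circ}=Q_h^\mu+K\sum_{t>h}\big(Q_h^{\sigma_t}-Q_h^{\sigma_t'}\big).$$
Approximate each Q-value function in $\mathcal F_h$, and pad the sum with zero differences. The error is at most $\zeta+2K(H-1)\zeta\le2KH\zeta$. ∎

**The correct candidate.** From now on, let $\pi^\circ=\pi$ in evaluation and $\pi^\circ=\pi^*$ in control. Fix $g^\circ\in\mathcal F$ with $\|g_h^\circ-Q_h^{\pi^\circ}\|_*\le\zeta$ for all $h$. In control,
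$$|\max_ag_h^\circ(x,a)-V_h^{\pi^*}(x)|\le|g_h^\circ-Q_h^{\pi^*}|(x,\pi_{g^\circ})+|g_h^\circ-Q_h^{\pi^*}|(x,\pi^*).$$
Using this, (4) and $Q^{D^\circ}=Q^{\pi^\circ}$, we have in both modes
$$\|D_h^{g^\circ}-D_h^\circ\|_*\le3\zeta,\qquad\|g_h^\circ-Q_h^{D^{g^\circ}}\|_*\le3H\zeta .\tag{6}$$

*Proof of Theorem 5.* Write $T_h^gf:=Q_h^{D^{g,f}}$. The median $\operatorname{med}(0,y,z)$ lies between any two of its arguments. It is nondecreasing and $1$-Lipschitz in each of them.

**Step 1: concentration.** Fix $h$, $g,f\in\mathcal F$ and $u\in\mathcal G_h^1$. Put $Y=Y_h^{D^{g,f}}$ and $Z=(u-Y)^2-(T_h^gf-Y)^2$. The quantities $u$, $Y$ and $T_h^gf$ are bounded by $H$. Hence
$$\mathbb EZ=\|u-T_h^gf\|_\mu^2,\qquad|Z|\le4H^2,\qquad\operatorname{Var}Z\le16H^2\,\mathbb EZ .$$
The last two bounds also hold for $Z=(f_h-g_h)^2$.

Let $\ell=\log(4HN^{4H}/\delta)$, and let $\overline Z$ denote an empirical mean. Bernstein's inequality gives, except with probability $2e^{-\ell}$,
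$$|\overline Z-\mathbb EZ|\le\sqrt{\frac{32H^2\ell\,\mathbb EZ}n}+\frac{16H^2\ell}{3n}\le\tfrac12\mathbb EZ+\eta^2 .\tag{7}$$
There are at most $2HN^{4H}$ such variables. We work on the event, of probability at least $1-\delta$, that (7) holds for all of them.

**Step 2: every $\mathcal V(g)$ contains an approximation of a Q-value function.** Fix $g$. Define $q^g$ by the backward recursion $q_h^g:=T_h^gq^g$, whose right side involves only later stages.

The correction $D^{g,q^g}$ lies between $0$ and $\Delta_gq^g$, so it is admissible. By Lemma 1, $q^g$ is the Q-value function of a policy. Choose $f^g\in\mathcal F$ with $\|f_h^g-q_h^g\|_*\le\zeta$ for all $h$.

By (4), $\|f_h^g-T_h^gf^g\|_*\le2H\zeta\le\eta$. By (7), the loss of $f_h^g$ exceeds the minimum over $\mathcal G_h^1$ by at most $\frac32\eta^2+2\eta^2$. Thus $f^g\in\mathcal V(g)$.

**Step 3: $\mathcal V(g^\circ)$ is small.** Let $f\in\mathcal V(g^\circ)$, and abbreviate $T=T^{g^\circ}$ and $\Delta=\Delta_{g^\circ}$.

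The correction $\operatorname{med}(0,D^\circ,\Delta f)$ has the form $pD^\circ$ with $p\in[0,1]$. By (6), it is within $3\zeta$ of $D^{g^\circ,f}$ at each stage. By Lemma 4 and (4), $T_hf$ is therefore within $5H\zeta\le\eta$ of $\mathcal G_h^1$. The definition of $\mathcal V(g^\circ)$ and (7) give
$$\tfrac12\|f_h-T_hf\|_\mu^2-\eta^2\le4\eta^2+\tfrac52\eta^2 ,$$
so $\|f_h-T_hf\|_\mu\le4\eta$.

Write $f_h-g_h^\circ=z_h+\rho_h$, where $z_h:=T_hf-T_hg^\circ$. Since $D^{g^\circ,g^\circ}=D^{g^\circ}$, (6) gives $\|\rho_h\|_\mu\le5\eta$.

By monotonicity and the Lipschitz property of the median,
$$D^{g^\circ,f}-D^{g^\circ,g^\circ}=p'\,\Delta(z+\rho)$$
for some function $p'$ with values in $[0,1]$. Let $\sigma$ draw $a\sim\mu$ and replace it by a draw from $\pi_{g^\circ}$ with probability $p'(x,a)$. For every $u$, we then have $(p'\Delta u)(x,\mu)=u(x,\sigma)-u(x,\mu)$. So (2) gives
$$z_h=\mathbb E\big[z_{h+1}(x_{h+1},\sigma)+\rho_{h+1}(x_{h+1},\sigma)-\rho_{h+1}(x_{h+1},\mu)\mid x_h,a_h\big].$$
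Thus $\|z_h\|_*\le\|z_{h+1}\|_*+10\sqrt C\eta$, and $\|f_h-g_h^\circ\|_*\le10H\sqrt C\eta$. By (7),
$$R(g^\circ)\le150H^2C\eta^2+\eta^2 .$$

**Step 4: the selected candidate.** We have $R(\widehat g)\le R(g^\circ)$ and $f^{\widehat g}\in\mathcal V(\widehat g)$. Hence (7) gives $\|f_h^{\widehat g}-\widehat g_h\|_\mu^2\le304H^2C\eta^2$. Put $q:=q^{\widehat g}$. By (4) and $\zeta\le\eta/5$,
$$\|q_h-\widehat g_h\|_*\le\eta_1:=18HC\eta .$$

Apply (3) with $D=D^{\widehat g,q}$, for which $Q^D=q$. For any policy $\pi'$,
$$e_t^{\pi'}(x)=q_t(x,\pi')-q_t(x,\pi_{\widehat g})+(\Delta_{\widehat g}q-D)_t(x,\mu).$$
Since $|\Delta_{\widehat g}q-D|\le|\Delta_{\widehat g}(q-\widehat g)|$, the last term has expected absolute value at most $2\eta_1$ under every policy.

In evaluation, take $\pi'=\pi=\pi_{\widehat g}$. The first identity in (3) gives $|J(\pi)-\widehat g_1(x_1,\pi)|\le(2H+1)\eta_1$.

In control, taking $\pi'=\widehat\pi$ gives $|J(\widehat\pi)-J^D|\le2H\eta_1$. Since $\widehat\pi$ is greedy for $\widehat g$, we also have $\mathbb E^{\pi^*}[q_t(x_t,\pi^*)-q_t(x_t,\widehat\pi)]\le2\eta_1$. Thus $J(\pi^*)-J^D\le4H\eta_1$.

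In both modes the error is at most $6H\eta_1=108CH^2\eta$. ∎

## E Proof of Theorem 6

Write $v(f):=\max_af_1(x_1,a)$. In control, $0\le D^f\le1$.

**Step 1: concentration.** In a round, $S$, $g$ and $p$ are fixed before the data are collected. The algorithm uses at most $9HN^{5H}$ empirical means. Each averages $m$ independent variables bounded in absolute value by $2(KH)^2=2\tau/\xi$. By Hoeffding's inequality, each is within $\tau$ of its expectation except with probability $2e^{-m\xi^2/8}$.

Thus all means in all rounds are this accurate with probability at least $1-\delta/2$. Call this event $\mathsf E$.

**Step 2: on $\mathsf E$, only rule (a) can remove $g^\circ$.** By (6), the expectations tested in (b) have absolute value at most $KH\cdot3H\zeta\le\tau$.

By Lemma 4, (4) and (6), some $u\in\mathcal G_h^K$ is within $5KH\zeta$ of $Q_h^{KpD^{g^\circ}}$ in $\|\cdot\|_*$. For this $u$, the expectations tested in (c) have absolute value at most $5(KH)^2\zeta\le\tau$ on both data sets.

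So if $S$ becomes empty, some recorded estimate is at least $v(g^\circ)-\varepsilon/2$. The returned policy then has value at least $J(\pi^*)-\zeta-\varepsilon/2-\tau\ge J(\pi^*)-\varepsilon$. It remains to show that $S$ becomes empty.

**Step 3: favorable rounds.** Fix $S$. For a probe $j=(h,i)$, let $\kappa_j^g$ be the law of $(x_h,a_h)$ under probe $j$ of $g$. Let $\overline\kappa_j$ be its average over $g\in S$. Put $\rho_h^g:=g_h-Q_h^{D^g}$ and $\nu_t^*:=\max_\pi\nu_t^\pi$.

Call $g\in S$ *good* if it has the following four properties.

- (i) At least half of the $f\in S$ have $v(f)\le v(g)$.
- (ii) $|\mathbb E_{\overline\kappa_j}[\psi\rho_h^g]|\le3\tau$ for all probes and all $\psi\in\mathcal G_h^K\cup\{1\}$.
- (iii) $\sum_{t,x,a}\nu_t^*\,(D_t^g-K\overline D_t)_+\le\tau/H$.
- (iv) $\sum_{j,x,a}(\kappa_j^g)^2/\overline\kappa_j\le24HC_{\rm cov}$.

For uniform $g$, property (i) holds with probability at least $1/2$.

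At each pair, Markov's inequality gives $\mathbb E_g(D_t^g-K\overline D_t)_+\le\mathbb P_g(D_t^g>K\overline D_t)\le1/K$. So the sum in (iii) has mean at most $HC_{\rm cov}/K=\tau/(12H)$.

Since $\kappa_j^g\le\nu_h^*$ and $\mathbb E_g\kappa_j^g=\overline\kappa_j$, the sum in (iv) has mean at most $2HC_{\rm cov}$. Hence (iii) and (iv) each fail with probability at most $1/12$.

Call the round *favorable* if the drawn $g$ is good, or if more than $1/12$ of $S$ violates (ii). Given the past, a round is favorable with probability at least $1/2-3/12=1/4$.

**Step 4: on $\mathsf E$, a favorable round removes at least a fraction $\xi$ of $S$.** Every candidate that violates (ii) is removed by (b), so we may assume that $g$ is good. If $v(g)\le\widehat J_g+\varepsilon/2$, rule (a) removes at least half of $S$.

Otherwise, $v(g)-J(\pi_g)\ge\varepsilon/4$. For $D=D^g$ we have $e_t^{\pi_g}=\rho_t^g(\cdot,\mu)-\rho_t^g(\cdot,\pi_g)$. So (3) gives
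$$v(g)-J(\pi_g)=\sum_{t=1}^H\mathbb E^{\pi_g}\rho_t^g(x_t,\pi_g)-\sum_{t=2}^H\mathbb E^{\pi_g}\rho_t^g(x_t,\mu).$$
Hence some probe $j=(h,i)$, with $\kappa:=\kappa_j^g$ and $\overline\kappa:=\overline\kappa_j$, satisfies
$$|\mathbb E_\kappa\rho_h^g|\ge\varepsilon/(8H).\tag{8}$$

Suppose, for a contradiction, that rule (c) applies to less than a fraction $\xi$ of $S$. For each $f$ to which it does not apply, choose $u_f\in\mathcal G_h^K$ that fits $KpD^f$ on both data sets of this probe. For the other $f$, choose any $u_f\in\mathcal G_h^K$. Let $\overline u$ be the average of $u_f$ over $S$.

The average of $KpD^f$ over $S$ is $\min\{D^g,K\overline D\}$. Let $\overline Q$ be the stage-$h$ mean (1) of this correction. Since $D\mapsto Q^D$ is affine, every test function $\psi$ satisfies
$$\big|\mathbb E[\psi(\overline u-\overline Q)]\big|\le3\tau+2\xi(KH)^2=5\tau\quad\text{under both }\kappa\text{ and }\overline\kappa .\tag{9}$$

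Put $y:=Q_h^{D^g}-\overline Q$, which takes values in $[0,H]$. By (iii), $\mathbb Ey\le\tau/H$ and $\mathbb Ey^2\le\tau$ under both laws. We have the decomposition
$$g_h-\overline u=\rho_h^g+y+(\overline Q-\overline u).\tag{10}$$

Let $X:=(\mathbb E_{\overline\kappa}(g_h-\overline u)^2)^{1/2}$. Multiply (10) by $g_h-\overline u$ and take expectations under $\overline\kappa$. Both $g_h$ and $\overline u$ lie in the convex hull of $\mathcal G_h^K$. Applying (ii), Cauchy–Schwarz and (9) to the three terms gives
$$X^2\le6\tau+X\sqrt\tau+10\tau ,$$
so $X\le5\sqrt\tau$.

By Cauchy–Schwarz and (iv), $|\mathbb E_\kappa(g_h-\overline u)|\le\sqrt{24HC_{\rm cov}}\,X$. Now take the expectation of (10) under $\kappa$, and use (9) with $\psi=1$:
$$|\mathbb E_\kappa\rho_h^g|\le5\sqrt{24HC_{\rm cov}\tau}+6\tau\le31\sqrt{HC_{\rm cov}\tau}=\frac{31\,\varepsilon}{250H}<\frac\varepsilon{8H}.$$
This contradicts (8).

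**Step 5: termination.** Count all rounds after $S$ is empty as favorable. By Step 3 and the Chernoff bound, at least $M/8>\xi^{-1}H\log N$ of the $M$ rounds are favorable, except with probability $e^{-M/32}\le\delta/2$. On this event and $\mathsf E$, the final set has size at most $N^H(1-\xi)^{M/8}<1$. It is therefore empty, and Step 2 completes the proof. ∎
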